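\documentclass[leqno,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tex}{T_{\mathrm{ex}}}
\newcommand{\Tap}{T_{\mathrm{ap}}}
\begin{document}

\title{Minimal Times of Exact and Approximate Null-Controllability for Linear Systems Switched by a Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\footnotesize\textbf{Abstract}}\end{center}
{\footnotesize We consider finite-dimensional linear control systems with multiplicative jumps whose mode is the length of an M/M/1 queue with unit rates, started empty. The matrices are rational and are the same in all modes $n\geq2$. We determine all possible pairs of minimal times of approximate and exact null-controllability. First, exact null-controllability in some time implies approximate null-controllability in every time. Second, the minimal time of exact null-controllability can be positive and finite: its values are precisely the upper limits of computable sequences of positive rationals. For approximate null-controllability, the values are precisely the lower limits. As a consequence, exact null-controllability of these systems is undecidable. It is $\Sigma^0_2$-complete, whereas approximate null-controllability is $\Pi^0_2$-complete.}

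\begin{center}{\footnotesize\textbf{R\'esum\'e}}\end{center}
{\footnotesize Nous consid\'erons des syst\`emes lin\'eaires \`a sauts multiplicatifs dont le mode est une file M/M/1 \`a taux unitaires, initialement vide, et dont les matrices sont rationnelles et constantes \`a partir du mode $2$. La z\'ero-contr\^olabilit\'e exacte en un temps donn\'e entra\^ine la z\'ero-contr\^olabilit\'e approch\'ee en tout temps. Les temps minimaux de ces deux propri\'et\'es sont, respectivement, les limites sup\'erieures et les limites inf\'erieures des suites calculables de rationnels strictement positifs. La premi\`ere propri\'et\'e est $\Sigma^0_2$-compl\`ete et la seconde est $\Pi^0_2$-compl\`ete.}

\section{Introduction}

A switch system couples an uncontrolled Markov jump process $\Gamma$, the mode, with a finite-dimensional controlled process $X$. The equation for $X$ is linear, its matrices depend on the mode, and $X$ is multiplied by a matrix at each jump. The system is exactly null-controllable in time $T$ if $X_T=0$ can be achieved from every initial state by a control of finite expected energy. It is approximately null-controllable if $\E|X_T|^2$ can be made arbitrarily small.

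For deterministic time-invariant systems, both properties reduce to Kalman's rank condition, in which the horizon plays no role. The picture is similar for Brownian noise and constant coefficients. An invariance criterion for the approximate property is given in \cite{BQT}, and L\"u and Wang \cite{LW} have recently shown that one finite rank test decides both properties, for every horizon.

For switch systems, the search for computable criteria was started by Goreac and Martinez \cite{GM}. With finitely many modes and a bounded number of jumps, approximate null-controllability is characterized in \cite{GGR}, again independently of the horizon. In the same setting, Goreac \cite{G} characterizes exact null-controllability through a limit of Riccati equations and shows that it is strictly stronger. Two questions arise. How far apart can the two properties be? Can the Riccati limit be replaced by a finite test?

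We answer both questions for one of the simplest infinite mode processes covered by the model of \cite{GM}, namely the M/M/1 queue with unit rates. The number of jumps is not bounded. The coefficients are rational and constant from mode $2$ on, so that a system is given by finitely many rational matrices. Theorem \ref{main} lists all the pairs (approximate, exact) of minimal times. They are
\[
\bigl(0,\ \limsup t_j\bigr)\qquad\text{and}\qquad\bigl(\liminf t_j,\ \infty\bigr),
\]
where $(t_j)$ ranges over the computable sequences of positive rationals. Thus a finite-dimensional, time-homogeneous linear system with unconstrained controls may need a positive time to be steered exactly to zero, and this time need not be a computable number. No algorithm decides exact null-controllability in this class. The systems realizing these pairs have a fixed dimension, which is large and which we do not try to reduce.

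Several ideas come from earlier work. We describe processes by ordinary differential equations indexed by the jump history, as in \cite{CFJ,GGR,G}, and we use the feedback construction of \cite[Proposition 13]{GGR}. Minimal times given by an upper limit are familiar for parabolic equations \cite{Dol,ABGT}. Simulation of counter machines \cite{Min} is a standard route to undecidability in control and in queueing networks \cite{BT,GK}. Here the queue itself computes nothing. The computation is carried by the subspaces in which a null-controlled trajectory has to remain. Describing the range of an invariant by a computability class follows the example of \cite{HM}, and the two classes of numbers are those of \cite{ZW}.

Section \ref{S2} presents the model and the duality tools. The main result is stated in Section \ref{Smain}. The restrictions on minimal times are proved in Sections \ref{Sdich} and \ref{Sric}, and the constructions occupy Sections \ref{Sprog}--\ref{Sap}. Section \ref{Sappl} gives the applications to decidability, including one for systems with four modes and a bounded number of jumps.

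\section{Model and Preliminaries}\label{S2}

\subsection{The Model}

The mode space is $E=\{0,1,2,\dots\}$, and we also refer to modes as \emph{levels}. The process $\Gamma$ jumps from $n$ to $n+1$ at rate $1$ and, if $n\geq1$, to $n-1$ at rate $1$. Its total jump rate is denoted by $\lambda(n)$ and its compensated jump measure by $\widetilde q$. Unless stated otherwise, $\Gamma_0=0$. We consider
\begin{equation}\label{SDE}
dX_s=\left[A(\Gamma_s)X_s+B(\Gamma_s)u_s\right]ds+\int_EC(\Gamma_{s-},\theta)X_{s-}\,\widetilde q(ds,d\theta),\qquad X_0=x\in\R^N,
\end{equation}
with bounded matrix coefficients. A control is an $\R^d$-valued process, progressively measurable for the filtration of $\Gamma$, whose \emph{energy} $\E\int_0^T|u_s|^2ds$ is finite.

Set $D_\pm(n)=I+C(n,n\pm1)$ and $\cA(n)=A(n)-\sum_\pm C(n,n\pm1)$. Terms that refer to a downward jump from $0$ are always omitted. Equation (\ref{SDE}) says that, at level $n$,
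\begin{equation}\label{ODE}
\dot X=\cA(n)X+B(n)u\ \text{ between jumps},\qquad X\leftarrow D_\pm(n)X\ \text{ at a jump to }n\pm1 .
\end{equation}
We specify systems by giving $\cA$, $B$ and $D_\pm$.

\begin{definition}
A \emph{queue system} is a system (\ref{SDE}) whose matrices $A(n)$, $B(n)$, $C(n,n\pm1)$ have rational entries and do not depend on $n$ for $n\geq2$.
\end{definition}

\subsection{Technical Preliminaries}

Fix a horizon $T$ and an initial level $\gamma_0$. A \emph{history} is a sequence $e=((0,\gamma_0),(s_1,\gamma_1),\dots,(s_j,\gamma_j))$ with $0<s_1<\dots<s_j<T$, $\gamma_i\in E$ and $|\gamma_i-\gamma_{i-1}|=1$. We write $|e|$ for its last time, $\gamma(e)$ for its last level, and $e\oplus(t,n)$ for its extension by one jump. The measure $de$ is the sum, over all sequences of levels, of Lebesgue measure on the jump times. The history without jumps has mass one.

The complete history on $[0,T]$ has density $\exp(-\int_0^T\lambda(\Gamma_s)ds)\in[\exp(-2T),1]$ with respect to $de$. A progressively measurable process is given by a measurable function of $(e,t)$, $|e|\leq t\leq T$, which is its value at time $t$ when the history up to $t$ is $e$ (see \cite{CFJ}). In particular,
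\begin{equation}\label{energy}
\int\!\!\int_{|e|}^T|u(e,t)|^2dt\,de\leq\exp(2T)\,\E\int_0^T|u_t|^2dt .
\end{equation}
For almost every $e$, the function $X(e,\cdot)$ solves the differential equation in (\ref{ODE}) on $[|e|,T]$. Moreover, $X_T=0$ almost surely if and only if $X(e,T)=0$ for almost every $e$.

We often use the fact that the time of the next jump, on the event that this jump has a given direction, has a density bounded by $1$.

\subsection{Exact and Approximate Null-Controllability}

\begin{definition}
The system (\ref{SDE}) is \emph{exactly null-controllable} in time $T>0$ if, for every $x$, some control gives $X_T=0$ almost surely. It is \emph{approximately null-controllable} in time $T$ if $\inf_u\E|X_T|^2=0$ for every $x$. The infima of such times are denoted by $\Tex$ and $\Tap$, with $\inf\emptyset=\infty$.
\end{definition}

Extending controls by zero shows that each property holds for all times larger than its infimum. Clearly $\Tap\leq\Tex$. Let $\cN_n(s)$ be the space of states that can be steered to $0$ in time $s$ when $\Gamma_0=n$. It is non-decreasing in $s$, and $\cN_n(0)=\{0\}$.

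The dual equation on $[0,\tau]$, with a square integrable terminal value, is
\[
dY_t=-A^*(\Gamma_t)Y_t\,dt-\sum_\pm C^*(\Gamma_t,\Gamma_t\pm1)Z_t(\Gamma_t\pm1)\,dt+\int_EZ_t(\theta)\,\widetilde q(dt,d\theta).
\]
We call a solution \emph{unobserved} if $B^*(\Gamma_t)Y_t=0$ almost everywhere. Let $V_n(\tau)$ be the space of initial values of unobserved solutions on $[0,\tau]$ when $\Gamma_0=n$. It is non-increasing in $\tau$. By It\^o's formula, for every control and every unobserved solution,
\begin{equation}\label{pair}
\E\langle X_t,Y_t\rangle=\langle x,Y_0\rangle,\qquad t\leq\tau .
\end{equation}
The duality theorem \cite[Theorem 1]{GM}, whose proof treats each initial mode separately, gives:
\begin{equation}\label{duality}
\text{the system is approximately null-controllable in time }T\iff V_0(T)=\{0\}.
\end{equation}

Put $Y^\pm(e,t)=Y(e\oplus(t,\gamma(e)\pm1),t)$, so that $Z(\gamma(e)\pm1)=Y^\pm-Y$. Multiply $Y_t$ by $\exp(-\int_0^t\lambda(\Gamma_s)ds)$ and write the dual equation between jumps. Unobserved solutions are then identified with the measurable families of absolutely continuous functions $Y(e,\cdot)$ such that, for almost every $e$ and with $n=\gamma(e)$,
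\begin{equation}\label{dual}
B^*(n)Y=0,\qquad\dot Y=-\cA^*(n)Y-D_+^*(n)Y^+-D_-^*(n)Y^-,
\end{equation}
and such that
\begin{equation}\label{L2}
\int\sup_{|e|\leq t\leq\tau}|Y(e,t)|^2\,de<\infty .
\end{equation}

Finally, solutions can be restarted. Assume that $X_T=0$ and that $Y$ is unobserved on $[0,\tau]$. Apply Fubini's theorem to the continuations of $e$ and keep those with no jump in $(|e|,t]$. For almost every $e$ and every $t\geq|e|$ before the respective horizon, this gives
\begin{equation}\label{restart}
X(e,t)\in\cN_{\gamma(e)}(T-t),\qquad Y(e,t)\in V_{\gamma(e)}(\tau-t).
\end{equation}

\section{Classification of the Minimal Times}

\subsection{The Main Result}\label{Smain}

A sequence of rationals is \emph{computable} if an algorithm produces its terms one after the other. Upper and lower limits are taken in $[0,\infty]$.

\begin{theorem}\label{main}
A pair $(a,b)\in[0,\infty]^2$ equals $(\Tap,\Tex)$ for some queue system if and only if there is a computable sequence $(t_j)$ of positive rationals such that one of the following holds:

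(i) $a=0$ and $b=\limsup t_j$;

(ii) $a=\liminf t_j$ and $b=\infty$.

\noindent All these pairs are attained within two families of queue systems. In each family, the dimensions are fixed, $B$ does not depend on the mode, and the systems differ only in one entry of $A(1)$.
\end{theorem}

Necessity follows from Theorem \ref{dich} and Proposition \ref{nec}. Proposition \ref{exact} realizes the pairs (i), which include $(0,\infty)$. Proposition \ref{approx} and Theorem \ref{dich} realize the pairs (ii) with $a>0$.

Both classes of numbers contain the non-computable number $\sum_{i\in H}2^{-i}$, where $H$ is the halting set. Neither class contains the other \cite{ZW}. Hence each of the two properties has minimal times that the other can never have.

\subsection{A Dichotomy}\label{Sdich}

In this subsection, the coefficients are only assumed to be bounded.

\begin{theorem}\label{dich}
If (\ref{SDE}) is exactly null-controllable in some time, then it is approximately null-controllable in every time.
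\end{theorem}

\begin{proof}
\underline{Step 1.} We show that if $V_{L+1}(\cdot)$ is constant on an open interval $I\subset(0,\infty)$, then so is $V_L(\cdot)$. Denote the constant value by $U_{L+1}$. Take $\tau,\tau'\in I$ and $y\in V_L(\tau)$, with a corresponding unobserved solution $Y$. Choose $\varepsilon>0$ with $\tau-\varepsilon\in I$.

For $n\leq L$, consider the histories $e$ issued from $L$ such that $|e|<\varepsilon$, $\gamma(e)=n$ and $e$ does not visit $L+1$. Let $U_n$ be the smallest subspace containing $Y(e,t)$ for almost every such $e$ and all $t\in[|e|,\varepsilon]$. Then $y\in U_L$ and $U_n\subset\ker B^*(n)$. For almost every such $(e,t)$, we have $\dot Y\in U_n$ and $Y^\pm\in U_{n\pm1}$. For the jump to $L+1$, this follows from (\ref{restart}). By (\ref{dual}) and the minimality of $U_n$,
\[
\cA^*(n)U_n\subset U_n+D_+^*(n)U_{n+1}+D_-^*(n)U_{n-1},\qquad n\leq L .
\]
Hence there are linear maps $F_n^\pm:U_n\to U_{n\pm1}$ such that $F_n=-\cA^*(n)-\sum_\pm D_\pm^*(n)F_n^\pm$ maps $U_n$ into itself.

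We define $Y'$ on $[0,\tau']$, starting from $y$. Up to the first visit to $L+1$, it solves $\dot Y'=F_nY'$ at level $n$ and jumps to $F_n^\pm Y'$. At that visit, its value lies in $U_{L+1}=V_{L+1}(\tau')$. From then on, it follows an unobserved solution of horizon $\tau'$, chosen linearly in this value and restricted to the remaining time. Thus $Y'$ satisfies (\ref{dual}).

Only finitely many maps $F_n,F_n^\pm$ are involved. Up to and including the visit, we therefore have $|Y'|\leq c^{j+1}$ after $j$ jumps, for some constant $c$. The histories with $j$ jumps have measure at most $(2\tau')^j/j!$. The continuations after the visit contribute to (\ref{L2}) at most a constant times the squared value at the visit. So (\ref{L2}) holds and $y\in V_L(\tau')$.

\underline{Step 2.} Let $\Theta_n$ be the set of $\tau>0$ near which $V_n(\cdot)$ is not constant. By monotonicity, $\Theta_n$ has at most $N$ points. By Step 1, $\Theta_n\subset\Theta_{n+1}$. The union of all the $\Theta_n$ is therefore finite. Consequently, there is a $\tau_*>0$ such that every $V_n(\cdot)$ is constant on $(0,2\tau_*]$. Call this value $V_n^0$.

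\underline{Step 3.} We prove by induction on $i$ that $\cN_n(i\tau_*)\perp V_n^0$ for all $n$. The case $i=0$ is trivial. Take $x\in\cN_n((i+1)\tau_*)$ and $y\in V_n^0=V_n(2\tau_*)$, with corresponding solutions $X$ and $Y$. By (\ref{restart}), almost surely, $X_{\tau_*}\in\cN_{\Gamma_{\tau_*}}(i\tau_*)$ and $Y_{\tau_*}\in V^0_{\Gamma_{\tau_*}}$. The induction hypothesis and (\ref{pair}) give $\langle x,y\rangle=0$.

If $\cN_0(T)=\R^N$ for some $T$, it follows that $V_0^0=\{0\}$. We conclude by (\ref{duality}).
\end{proof}

\subsection{A Riccati Equation}\label{Sric}

Recall that a property is $\Sigma_2^0$ if it has the form $\exists i\,\forall j\,\mathcal R(i,j,\cdot)$ with $\mathcal R$ decidable. It is $\Pi_2^0$ if its negation is $\Sigma^0_2$.

\begin{proposition}\label{nec}
For a queue system, $\Tex$ is the upper limit of a computable sequence of positive rationals, and $\Tap$ is the lower limit of such a sequence. As properties of a queue system and a rational horizon, exact null-controllability is $\Sigma_2^0$ and approximate null-controllability is $\Pi_2^0$.
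\end{proposition}

\begin{proof}
For $\varepsilon>0$, consider the following equation in the Banach space of bounded sequences of symmetric matrices, the coefficients being evaluated at $n$:
\[
\dot P_n=\cA^*P_n+P_n\cA-P_nBB^*P_n+\sum_\pm\left(D_\pm^*P_{n\pm1}D_\pm-P_n\right),\qquad P_n(0)=\varepsilon^{-1}I .
\]
It has a local solution. As long as this solution exists, It\^o's formula and completion of squares yield
\[
\langle P_n(T)x,x\rangle=\min_u\E\Bigl[\int_0^T|u_t|^2dt+\varepsilon^{-1}|X_T|^2\Bigr]\qquad(\Gamma_0=n).
\]
Taking $u=0$ gives $0\leq P_n(T)\leq\varepsilon^{-1}\exp(cT)I$, with $c$ computable from the coefficients. So the solution is global, and Euler's scheme converges with a computable error bound. For rational $\varepsilon$ and $T$, each Euler iterate is an eventually constant sequence of rational matrices. Hence $\pi(\varepsilon,T)=\operatorname{tr}P_0(T)$ can be computed to any precision from $\varepsilon$, $T$ and the system.

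Put $J(T)=\sup_\varepsilon\pi(\varepsilon,T)$ and $\Delta(T)=\inf_\varepsilon\varepsilon\pi(\varepsilon,T)$, over rational $\varepsilon>0$. By weak compactness, $J(T)$ is the sum of the minimal energies, possibly infinite, needed to steer the standard basis vectors to $0$. Likewise, $\Delta(T)$ is the sum of $\inf_u\E|X_T|^2$ over these initial states. Exact null-controllability thus means $J(T)<\infty$, which is a $\Sigma_2^0$ condition. Approximate null-controllability means $\Delta(T)=0$, which is a $\Pi_2^0$ condition. Extending controls by zero gives
\begin{equation}\label{mono}
J(T)\leq J(T'),\qquad\Delta(T)\leq\exp(cT)\Delta(T')\qquad\text{for }T'\leq T .
\end{equation}

Let $(q_i)_{i\geq1}$ be a computable list of the positive rationals in which each one occurs infinitely often. The set $\{i:J(q_i)>i\}$ is recursively enumerable. Enumerate it without repetitions, with at most one element per stage. Put $t_j=q_i$ if $i$ appears at stage $j$, and $t_j=1/j$ if nothing appears. Every positive rational below $\Tex$ occurs infinitely often in $(t_j)$. If $T>\Tex$, an enumerated index with $q_i\geq T$ satisfies $i<J(T)<\infty$, by (\ref{mono}). Hence $\limsup t_j=\Tex$.

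For $\Tap$, enumerate $\{i:\Delta(q_i)<1/i\}$ in the same way, with $t_j=j$ when nothing appears. Every rational above $\Tap$ occurs infinitely often. If $T<\Tap$, an enumerated index with $q_i\leq T$ satisfies $i<\exp(cT)/\Delta(T)<\infty$. Hence $\liminf t_j=\Tap$.
\end{proof}

\subsection{Programs as Recursions on Subspaces}\label{Sprog}

The coordinates of $z\in\R^p$, $p\geq2$, are written $z^0,\dots,z^{p-1}$. A \emph{program} is a family of integer $p\times p$ matrices $M_S$, indexed by $S\subset\{1,\dots,p-1\}$, all with top row $(1,0,\dots,0)$. Its \emph{run} from $z_1\in\mathbb Z^p$, where $z_1^0=1$, is defined by
\[
z_{n+1}=M_{S(z_n)}z_n,\qquad S(z)=\{i\geq1:z^i=0\}.
\]
We set $W_n=\R z_n$ and $R_n=\max_{i\leq n}|z_i|$. Note that $R_n\leq c^n$ for some constant $c$.

In one step, a program tests which of its variables vanish and then makes simultaneous integer affine assignments. Using one variable in $\{0,1\}$ per instruction, it can execute any finite flowchart of such steps, or several flowcharts in parallel. In particular, it can keep a clock equal to $n$ and simulate a counter machine.

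Counter machines are universal \cite{Min}. We fix one which, given the index $\iota$ of an algorithm for a sequence $(t_j)$ of positive rationals, successively computes their numerators and denominators. The input $\iota$ will be one coordinate of $z_1$.

The next lemma replaces all the zero tests by one fixed linear relation between $W_n$ and $W_{n+1}$.

\begin{lemma}\label{prog}
For every program, there are integers $k,p'$, a constant $c$ and integer matrices $\Phi:\R^p\to(\R^p)^k$, $\Psi:\R^{p'}\to(\R^p)^k$ with the following properties, for every run and every $n\geq1$.

(a) If $\Phi z+\Psi h\in(W_n)^k$ for some $h$, then $z\in W_{n+1}$.

(b) There is an $h_n$ with $|h_n|\leq c|z_n|$ such that $\Phi z_{n+1}+\Psi h_n=(\mu_1z_n,\dots,\mu_kz_n)$ with all $|\mu_i|\leq1$.
\end{lemma}

\begin{proof}
Let $h$ consist of vectors $g_S,g_{S,i}\in\R^p$, for $S\subset\{1,\dots,p-1\}$ and $i\in\{1,\dots,p-1\}\setminus S$. Consider the conditions
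\[
g_S,\,g_{S,i}\in W_n,\qquad g_S^i=0\ \ (i\in S),\qquad g_{S,i}^i=g_S^0\ \ (i\notin S),\qquad z=\sum_SM_Sg_S .
\]
Since $z_n^0=1$, a scalar equation $f=0$ is equivalent to $(0,f,0,\dots,0)\in W_n$. The conditions can therefore be written as $\Phi z+\Psi h\in(W_n)^k$, with $\Phi,\Psi$ depending only on the program.

Assume that they hold and that $g_S\neq0$. Then $g_S$ is a non-zero multiple of $z_n$, so $z_n^i=0$ for $i\in S$. For $i\notin S$, we have $g_{S,i}^i=g_S^0\neq0$, so $z_n^i\neq0$. Thus $S=S(z_n)$, which proves (a).

For (b), take $g_S=z_n$ and $g_{S,i}=z_n/z_n^i$ when $S=S(z_n)$, and let all the other vectors be zero. The bounds hold because the denominators are non-zero integers.
\end{proof}

\subsection{Prescribing the Time of Exact Null-Controllability}\label{Sex}

\begin{proposition}\label{exact}
For every computable sequence $(t_j)$ of positive rationals, there is a queue system with $\Tap=0$ and $\Tex=\limsup t_j$. Its matrix $B$ is constant, and it depends on the sequence only through one entry of $A(1)$, equal to $\iota$.
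\end{proposition}

The mechanism is the following. A scalar $r$ survives upward jumps. Acting on $r$ creates, at a jump, a second scalar $\xi$. If $\xi$ is created at the entrance of the $j$-th of a sequence of long blocks of levels, then removing it in time $s$ has a cost of order $(t_j/s)^{m_j}$, where $m_j$ is the length of the block. An exact control must pay for every block, whereas an approximate control can ignore the distant ones. The remaining components only serve to produce the blocks from constant matrices.

In this subsection, $c$ denotes large constants that may depend on the system, on $T$, on the initial state and on auxiliary fixed parameters. They never depend on the level or on the block.

\medskip\noindent\textbf{The program.} Let $\alpha,\beta,\eta$ be three coordinate functionals on $\R^p$, and put $z_{-1}=z_0=z_1$. We attach the vector $z_{n-1}$ to level $n$. This level is \emph{idle} if $(\alpha,\beta,\eta)(z_{n-1})=(1,0,1)$.

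For $j=1,2,\dots$, the program proceeds as follows. It computes $t_j$ and copies the value $\nu$ of its clock. During $\nu$ steps, it then multiplies by $16$ a variable initially equal to $1$, obtaining $m_j=16^\nu$. All these steps give idle levels. Finally, it counts $l=m_j,\dots,1$ down, with one step for each value. This gives the $j$-th \emph{block}, made of the levels $n=n_j+m_j-l$, where $n_j=2\nu+O(1)$. At the level of index $l$, the program arranges that $z_{n-1}$ satisfies
\begin{equation}\label{delta}
\eta=0,\qquad\alpha\geq1,\qquad\beta/\alpha=\delta_l:=\begin{cases}1/l&\text{if $l$ is even,}\\ t_j&\text{if $l$ is odd.}\end{cases}
\end{equation}
This only requires a parity flag and copies of existing variables. We may assume that $n_1\geq3$. The blocks are separated by idle levels, each $m_j$ is even, and
\begin{equation}\label{growth}
c^{-1}4^{n_j}\leq m_j\leq c\,4^{n_j},\qquad R_{n_j+m_j}\leq c^{n_j}.
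\end{equation}

\noindent\textbf{The system.} Take $k,p',\Phi,\Psi$ from Lemma \ref{prog} and put $K=k+2$. The state consists of $r,\xi\in\R$, of $v,w,x_0,\dots,x_{K+1}\in\R^p$ and of $h\in\R^{p'}$. Between jumps,
\[
\dot r=\alpha(v),\quad\dot v=u_1,\quad\dot\xi=\alpha(w),\quad\dot w=u_2,\quad\dot x_i=x_{i+1}\ (0\leq i\leq K),\quad\dot x_{K+1}=u_3,\quad\dot h=u_4 .
\]
There is one exception: at level $1$, the equation for $x_K$ is $\dot x_K=x_{K+1}^0z_1$. The jumps are
\[
\begin{array}{ll}
\text{upward:}&r\leftarrow r,\quad\xi\leftarrow\eta(v)+\beta(w);\\[2pt]
\text{downward from }n\geq2:&(x_1,\dots,x_K)\leftarrow(\Phi x_0+\Psi h,\ v,\ w).
\end{array}
\]
Components that are not listed are reset to zero. A downward jump from level $1$ resets the whole state to zero. This is a queue system of the announced form.

\begin{lemma}\label{constraint}
Assume that $X_T=0$ almost surely. For almost every $e$ with $\gamma(e)=n\geq1$, the components $x_0,\dots,x_K$ of $X(e,\cdot)$ take their values in $W_n$. If $n\geq2$, the components $v,w$ take their values in $W_{n-1}$.
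\end{lemma}

\begin{proof}
At level $1$, we have $\dot x_K\in W_1$, and we integrate backward from $X(e,T)=0$. Assume the assertion at level $n$. For almost every $e$ ending at $n+1$ and almost every $t$, it applies to $e\oplus(t,n)$ at time $t$. Hence $(\Phi x_0+\Psi h,v,w)(e,t)\in(W_n)^K$. By Lemma \ref{prog}(a) and continuity, $x_0\in W_{n+1}$ and $v,w\in W_n$ on $[|e|,T]$. The components $x_1,\dots,x_K$ are derivatives of $x_0$, so they lie in $W_{n+1}$ as well.
\end{proof}

\begin{lemma}\label{lower}
If the system is exactly null-controllable in time $T$, then $T\geq\limsup t_j$.
\end{lemma}

\begin{proof}
Take a null control for the initial state with $r=1$ and all other components zero. Let $\cH_n$ be the set of histories made of $n$ upward jumps. We identify $\cH_{n+1}$ with the set of pairs $(e,t)$ with $e\in\cH_n$ and $t>|e|$. On these histories, $v$ and $w$ vanish at time $|e|$. By (\ref{energy}), there is a $\Lambda\geq1$ such that
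\[
\int_{\cH_n}\int_{|e|}^T\bigl(\dot r(e,t)^2+\dot\xi(e,t)^2\bigr)dt\,de\leq\Lambda\qquad\text{for all }n .
\]
Put $a_n=\int_{\cH_n}r(e,|e|)^2de$. Since $r(e,T)=0$, we have $r(e,|e|)^2\leq2\int_{|e|}^T|r\dot r|\,dt$. Upward jumps preserve $r$, so $a_n\leq2(\Lambda a_{n+1})^{1/2}$. As $a_0=1$, it follows that
\begin{equation}\label{an}
a_n\geq(4\Lambda)^{1-2^n}.
\end{equation}

Fix $j$ and write $m=m_j$. For $0\leq l\leq m$, put
\[
b_l=\int_{\cH_{n_j+m-l}}\xi(e,|e|)^2\,(T-|e|)^{-l}\,de .
\]
Since $\xi(e,T)=0$, the Cauchy--Schwarz inequality gives $b_0\leq T\Lambda$ and, for $l\geq1$,
\[
\xi(e,|e|)^2\leq\frac{(T-|e|)^l}{l}\int_{|e|}^T\dot\xi(e,t)^2(T-t)^{1-l}dt .
\]
By Lemma \ref{constraint} and (\ref{delta}), an upward jump from the level of index $l$ gives $\xi\leftarrow\delta_l\dot\xi$. Therefore $b_{l-1}\geq l\delta_l^2b_l$.

The level $n_j-1\geq2$ is idle, so an upward jump from it gives $\xi\leftarrow\dot r$. Since $r(e,|e|)^2\leq T\int\dot r^2dt$, we obtain $b_m\geq T^{-m-1}a_{n_j-1}$. Finally,
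\[
\prod_{l=1}^ml\delta_l^2=t_j^m\prod_{l\leq m,\ l\text{ even}}\frac{l-1}{l}\geq\frac{t_j^m}{m}.
\]
Together with (\ref{an}), these inequalities yield
\[
(t_j/T)^{m_j}\leq m_jT^2\Lambda\,(4\Lambda)^{2^{n_j}} .
\]
By (\ref{growth}), the $m_j$-th root of the right-hand side tends to $1$.
\end{proof}

For the converse, we first bound the cost of a downward jump. The essential point is that the power of the remaining time does not depend on the level. Put $\kappa=2K+1$. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

\begin{lemma}\label{clear}
For every $T>0$, there is a constant $c_1$ with the following property. Let $n\geq1$, $0<s\leq T$ and $\mu\in\R^K$. The state with $x_i=\mu_iz_n$ for $1\leq i\leq K$, and all other components zero, can be steered to $0$ from level $n$ in time $s$, with energy at most $c_1R_n^2s^{-\kappa}|\mu|^2$.
\end{lemma}

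\begin{proof}
Let $0<\sigma\leq\min(1/2,1/T)$ and $\tau=\sigma s$. Put
\[
\varphi(t)=\psi(t/\tau)\sum_{i=1}^K\mu_i\frac{t^i}{i!}.
\]
Until the first jump, we follow the trajectory $x_i=\varphi^{(i)}z_n$ $(0\leq i\leq K+1)$, $h=\varphi h_{n-1}$, where $h_0=0$. This is admissible at level $1$ too, because $z_1^0=1$. Its energy is at most $cR_n^2\tau^{-\kappa}|\mu|^2$, and $\int\varphi^2dt\leq c\tau^3|\mu|^2$.

The state becomes zero at time $\tau$, at an upward jump, or at a jump to level $0$. By Lemma \ref{prog}(b), any other jump at a time $t<\tau$ produces a state of the same form at level $n-1$, with coefficients $\mu'$ such that $|\mu'|^2\leq K\varphi(t)^2$. The remaining time is at least $s/2$, and we repeat the construction. By induction on $n$, the total energy is at most
\[
R_n^2s^{-\kappa}|\mu|^2\left(c\,\sigma^{-\kappa}+c\,c_1\sigma^3\right),
\]
where $c$ does not depend on $\sigma$ or $c_1$. It suffices to choose $\sigma$ with $c\sigma^3\leq1/2$, and then $c_1=2c\sigma^{-\kappa}$.
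\end{proof}

\noindent\textbf{Following a profile.} Let $f$ be smooth on $[0,s]$, with $\dot f(0)=0$ and $f=0$ near $s$. Suppose that we are at level $n\geq1$ with remaining time $s$, that $\xi=f(0)$, and that all other components are zero. We make $\xi$ \emph{follow} $f$ by taking $w=\dot f\,z_{n-1}/\alpha(z_{n-1})$ until the next jump. If this jump is downward and leaves a non-zero state, we apply Lemma \ref{clear}. The energy spent is at most
\begin{equation}\label{cost}
cR_n^2\int_0^s\left(\ddot f(t)^2+\dot f(t)^2(s-t)^{-\kappa}\right)dt .
\end{equation}
The final state is zero unless the next jump is upward. An upward jump at time $t$ leaves the zero state if $n$ is idle, and leaves only $\xi=\delta_l\dot f(t)$ if $n$ has index $l$ in a block.

In the same way, using $v$, we can make $r$ follow $f$, with the same bound. An upward jump then leaves $r=f(t)$, together with $\xi=\dot f(t)$ if $n$ is idle and $\xi=0$ otherwise. All these controls are explicit and measurable in their parameters, so they can be started at jump times.

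\medskip
\begin{proof}[Proof of Proposition \ref{exact}]
Fix any $T>0$ and $0<\varepsilon<\min(1,T)$, and put $s_*=T-\varepsilon$. Choose a smooth $\chi:[0,1]\to[0,1]$, equal to $0$ on some $[0,\chi_0]$ with $\chi_0>0$ and to $1$ near $1$, such that $\int_0^1\chi'^2\leq1+\varepsilon$.

\underline{Step 1: removing $\xi$.} Let $n\geq1$ be such that level $n-1$ is idle. We steer the state $\xi=1$, with all other components zero, from level $n$ to $0$ in a time $s\in[s_*,T]$. Let $G_n$ be the supremum over $s$ of the energy used.

If $n$ is idle, let $\xi$ follow $\chi(1-t/s)$. By (\ref{cost}), $G_n\leq cR_n^2$.

Otherwise, $n=n_j$ for some $j$, and we write $m=m_j$. We give the index $0$ to the idle level $n_j+m$. Let $\xi_l$ and $s_l$ be the value of $\xi$ and the remaining time when the level of index $l$ is entered by consecutive upward jumps. If this does not happen, put $\xi_l=0$ and $s_l=s$. At this level, let $\xi$ follow
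\[
f_l(t)=\xi_l\,\chi\bigl((1-t/s_l)^{\max(l,1)}\bigr).
\]
The final state is then zero. For $l\geq1$, the substitution $y=(1-t/s_l)^l$ gives
\[
\int_0^{s_l}\dot f_l(t)^2(s_l-t)^{1-l}dt=l\,\xi_l^2s_l^{-l}\int_0^1\chi'(y)^2dy .
\]
Hence $\E[\xi_{l-1}^2s_{l-1}^{1-l}]\leq(1+\varepsilon)\,l\delta_l^2\,\E[\xi_l^2s_l^{-l}]$. We iterate from $\xi_m=1$, $s_m=s$, use $s_l\leq s$, and group the factors in pairs according to (\ref{delta}). This yields
\begin{equation}\label{mass}
\E\,\xi_l^2\leq\Bigl(\frac{1+\varepsilon}{s_*}\Bigr)^{m-l}\prod_{i=l+1}^mi\delta_i^2\leq\Bigl(\frac{1+\varepsilon}{s_*}\Bigr)^{m-l}t_j^{2\lfloor(m-l)/2\rfloor}.
\end{equation}
If $\dot f_l(t)\neq0$, then $s_l-t\geq\chi_0^{1/\max(l,1)}s_l$. Applying this at all the preceding levels of the block as well, we find that $\dot f_l(t)\neq0$ implies $s_l-t\geq s_*\chi_0^{2+\log m}$. So the bound (\ref{cost}) for $f_l$ is at most $cR_{n_j+m}^2m^c\xi_l^2$, and
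\[
G_{n_j}\leq cR_{n_j+m}^2\,m^c\sum_{l=0}^m\E\,\xi_l^2 .
\]
In particular, every $G_n$ is finite. Moreover, by (\ref{growth}) and (\ref{mass}),
\begin{equation}\label{Gn}
G_n\leq c^n\ \text{ for all these }n,\qquad\text{provided that }(1+\varepsilon)t_j\leq s_*\text{ for all large }j .
\end{equation}
We put $G_n=0$ when level $n-1$ is not idle.

\underline{Step 2: removing $r$.} Let $\tau_n=\varepsilon2^{-n-1}$. The deterministic system at level $0$ consists of chains of integrators, so it is controllable. Until the first jump, we use a bounded control that steers the given initial state to $0$ in time $\tau_0$.

An upward jump into level $n$ leaves only the components $r$ and $\xi$. By linearity, we treat them as two separate solutions and add the controls. The component $\xi$ is removed by Step 1. The component $r$ follows the profile $r\,\psi(t/\tau_n)$, and at its next jump, if upward, we split again.

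Let $\Omega_n$ be the event that the first $n$ jumps are upward and that the holding time at each level $i<n$ is less than $\tau_i$. Then $\mathbb P(\Omega_n)\leq2^{-n(n+1)/2}$. Outside $\Omega_n$, there is nothing to split at level $n$. On $\Omega_n$, the remaining time is at least $s_*+\tau_n$, and $|r|\leq c$. The newly created $\xi$ satisfies $|\xi|\leq c2^n$ and vanishes unless level $n-1$ is idle. By (\ref{cost}) and Step 1, the sum of the two controls started at level $n$ has energy at most
\begin{equation}\label{final}
c^n(1+G_n)\,2^{-n(n+1)/2}.
\end{equation}

\underline{Step 3: conclusion.} If $T>\limsup t_j$, choose $\varepsilon$ such that (\ref{Gn}) applies. The square roots of (\ref{final}) are then summable, so the total control has finite energy. Almost surely, only finitely many of the solutions above are started, and their sum vanishes at time $T$. Together with Lemma \ref{lower}, this gives $\Tex=\limsup t_j$.

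For an arbitrary $T>0$, use the same construction, but leave $r$ uncontrolled from level $n$ on. Only finitely many terms (\ref{final}) occur, so the energy is finite. The uncontrolled part of $r$ stays constant until a downward jump erases it, and it creates no other component. Hence $\E|X_T|^2\leq c\,\mathbb P(\Omega_n)$, which tends to $0$. Thus $\Tap=0$.
\end{proof}

\begin{remark}
If arbitrary bounded coefficients are allowed, four dimensions suffice to obtain any value $\Tex=b\in(0,\infty)$. Take scalars with $\dot r=v$, $\dot v=u_1$, $\dot\xi=w$, $\dot w=u_2$, and separated blocks of lengths $m_j=4^{n_j}$, with $t_j=b$. Upward jumps keep $r$, reset $v$ and $w$, and give $\xi\leftarrow v$ at idle levels and $\xi\leftarrow\delta_lw$ in blocks. Downward jumps erase the state. The proof above applies, without Lemmas \ref{constraint} and \ref{clear}.
\end{remark}

\subsection{Prescribing the Time of Approximate Null-Controllability}\label{Sap}

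\begin{proposition}\label{approx}
For every computable sequence $(t_j)$ of positive rationals, there is a queue system with $\Tap=\liminf t_j$. Its matrix $B$ is constant, and it depends on the sequence only through one entry of $A(1)$, equal to $\iota$.
\end{proposition}

\begin{proof}
Put $a=\liminf t_j$.

\underline{Step 1: the program.} The program stores a rational $t(n)$, equal to $1$ for $n<\nu_1$ and to $t_j$ for $\nu_j\leq n<\nu_{j+1}$. From step $\nu_j$ on, it computes $t_{j+1}$ and then waits in two nested loops, so that $\nu_{j+1}>\nu_j^2$. In parallel, it maintains two coordinates $\alpha,\beta\geq1$ such that
\[
\rho_n:=\frac{\beta(z_n)}{\alpha(z_n)}=\begin{cases}n&\text{if $n$ is even,}\\1/t(n)&\text{if $n$ is odd.}\end{cases}
\]
Only increments, decrements, resets and copies are needed. Hence $R_n\leq cn$ and $|\log t(n)|\leq\log(cn)$.

Put $Q_0=1$ and $Q_n=\rho_1\cdots\rho_n$. Let $\ell_n$ be the average of $\log t(i)$ over the odd $i\leq n$. Then
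\[
n^{-1}\log(Q_n^2/n!)=-\ell_n+o(1).
\]
Since $\ell_n$ is a Ces\`aro mean, $\liminf\ell_n\geq\log a$. For $n=\nu_{j+1}-1$, we have $\ell_n=\log t_j+O(\nu_j^{-1}\log(c\nu_j))$, so equality holds. Therefore the series
\begin{equation}\label{series}
\sum_{n\geq0}Q_n^2\,T^n/n!
\end{equation}
has radius of convergence $a$.

\underline{Step 2: the system.} We prescribe the dual equation. Take $k,\Phi,\Psi$ from Lemma \ref{prog}, and let $y=(\zeta,y_1,\dots,y_k)\in\R\times(\R^p)^k$. Between jumps, we require
\begin{equation}\label{flow}
\dot\zeta=0,\qquad\dot y_i=y_{i+1}\ \ (i<k),\qquad\dot y_k=0 .
\end{equation}
At level $n$, the current value $y$ and the post-jump values $y^\pm$ must satisfy
\begin{equation}\label{rel}
\zeta=\alpha(y_1^+),\qquad\zeta^+=\beta(y_1^+),\qquad
\begin{cases}y_1=0&\text{if }n=0,\\ y_1^0z_1-y_1=0&\text{if }n=1,\\ (y_1^-,\dots,y_k^-)-\Phi y_1\in\operatorname{Im}\Psi&\text{if }n\geq2.\end{cases}
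\end{equation}
Write (\ref{flow}) as $\dot y=Fy$, and write (\ref{rel}) as $H(n)y+H_+(n)y^++H_-(n)y^-=0$. The matrices are rational and do not depend on $n$ for $n\geq2$. Adding zero rows, we may assume that the number of equations is the same at all levels. For $Y=(y,g)$, define
\[
B^*Y=g,\qquad\cA^*(n)Y=(-Fy,\ H(n)y),\qquad D_\pm^*(n)Y=(0,\ H_\pm(n)y).
\]
This is a queue system of the announced form. For it, (\ref{dual}) is equivalent to $g=0$, (\ref{flow}) and (\ref{rel}).

\underline{Step 3: the case $T>a$.} Take an unobserved solution on $[0,T]$. At level $0$, all the $y_i$ vanish. As in Lemma \ref{constraint}, induction on $n$ and Lemma \ref{prog}(a) show that $y_1,\dots,y_k\in W_n$ for almost every history ending at $n\geq1$. By (\ref{rel}), an upward jump from $n$ therefore multiplies $\zeta$ by $\rho_{n+1}$.

Let $\zeta_0$ be the initial value of $\zeta$. On the histories made of $n$ upward jumps, which have measure $T^n/n!$, we get $\zeta=Q_n\zeta_0$. The series (\ref{series}) diverges, so (\ref{L2}) forces $\zeta_0=0$. Thus $V_0(T)=\{0\}$.

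\underline{Step 4: the case $T<a$.} We build a solution starting from $\zeta=1$ and $y_i=0$. It follows (\ref{flow}) between jumps. At an upward jump from $n$, we set
\[
\zeta^+=\rho_{n+1}\zeta,\qquad y_1^+=\zeta z_{n+1}/\alpha(z_{n+1}),\qquad y_i^+=0\ \ (i\geq2).
\]
At a downward jump from $n\geq2$, we set $\zeta^-=0$ and $(y_1^-,\dots,y_k^-)=y_1^0(\Phi z_n+\Psi h_{n-1})$. At a downward jump from $1$, we set $y^-=0$. By Lemma \ref{prog}(b), all the $y_i$ lie in $W_n$ at level $n\geq1$, and (\ref{rel}) holds.

The solution vanishes except on histories made of $n$ upward jumps followed by $i\geq0$ downward jumps. These have measure at most $T^{n+i}/(n!\,i!)$. For $n\geq1$, the bound $|\mu_i|\leq1$ in Lemma \ref{prog}(b) gives $|y|\leq c^{i+1}R_n(Q_{n-1}+Q_n)$ on them, with $c$ depending on $T$. Since $R_n\leq cn$ and $T<a$, condition (\ref{L2}) holds. Thus $V_0(T)\neq\{0\}$, and (\ref{duality}) completes the proof.
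\end{proof}

This finishes the proof of Theorem \ref{main}.

\subsection{Applications: Absence of Finite Criteria}\label{Sappl}

\begin{corollary}
Fix a rational $T>0$. For queue systems, exact null-controllability in time $T$ is $\Sigma_2^0$-complete, and approximate null-controllability in time $T$ is $\Pi_2^0$-complete. In particular, both are undecidable, and neither is many-one reducible to the other.
\end{corollary}

\begin{proof}
Membership in these classes is part of Proposition \ref{nec}. Finiteness of a recursively enumerable set, given by its index, is $\Sigma_2^0$-complete \cite{Soare}. Given such a set, put $t_j=j$ if a new element appears at stage $j$, and $t_j=1/j$ otherwise. The system of Proposition \ref{exact} has $\Tex=0$ if the set is finite, and $\Tex=\infty$ otherwise. The system of Proposition \ref{approx} for $(1/t_j)$ has $\Tap=\infty$ if the set is finite, and $\Tap=0$ otherwise. The last assertion holds because neither of $\Sigma_2^0$ and $\Pi_2^0$ contains the other.
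\end{proof}

We end with finitely many modes and a mode process stopped after $M$ jumps, as in \cite{G}. We keep equation (\ref{SDE}) in force after the last jump, where its noise term vanishes. This convention is used in the proof, and it differs from that of \cite{GGR}, where $A$ is set to zero after the last jump.

\begin{corollary}
Under this convention, no algorithm decides whether a switch system with four modes, rational data and a given initial mode is exactly null-controllable in time $1$ for all sufficiently large $M$.
\end{corollary}

\begin{proof}
Take a program that simulates a universal counter machine on the input $\iota$. If the machine halts, the program erases its counters and stays at a fixed vector $z_*$, which is never visited otherwise. The state is $(x_0,\dots,x_{K+1},h)$, as in Section \ref{Sex} with $v=w=0$. The control dimension is $d=N$, and the modes are $\mathsf s,\mathsf a,\mathsf b,\mathsf o$.

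In the initial mode $\mathsf s$ and in the absorbing mode $\mathsf o$, we have $\dot X=u$ between jumps. The mode $\mathsf s$ jumps to $\mathsf a$ at rate $1$, with $x_1\leftarrow x_0^0z_*$ and all other components reset to zero.

The modes $\mathsf a$ and $\mathsf b$ jump to each other at rate $1$, with the downward jump map of Section \ref{Sex}. They also jump to $\mathsf o$ at rate $1$. In these two modes, we let $A$ be the drift of level $1$ in Section \ref{Sex}. We choose the matrix $C(\cdot,\mathsf o)$ so that $A-\sum_\theta C(\cdot,\theta)$, which is the drift as long as jumps remain, is the drift of the levels $n\geq2$. With $n-1$ jumps remaining, these modes thus play the role of level $n$.

Start from a state with $x_0^0=1$. An early first jump produces a non-zero multiple of $z_*$ in the component $x_1$. By the proof of Lemma \ref{constraint}, exact null-controllability requires $z_*\in W_M$, that is, $z_M=z_*$.

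Conversely, assume that $z_M=z_*$. In the modes $\mathsf s$ and $\mathsf o$, steer to zero in half of the remaining time. In $\mathsf a$ and $\mathsf b$, use the controls of Lemma \ref{clear}. There are at most $M+1$ stages, and each uses at most half of the remaining time, so the control is bounded. The system is therefore exactly null-controllable for all large $M$ if and only if the machine halts.
\end{proof}

\begin{thebibliography}{99}
\footnotesize
\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa. Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences. \emph{J. Funct. Anal.}, 267, 2014.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis. A survey of computational complexity results in systems and control. \emph{Automatica}, 36, 2000.
\bibitem{BQT} R. Buckdahn, M. Quincampoix and G. Tessitore. A characterization of approximately controllable linear stochastic differential equations. In \emph{Stochastic Partial Differential Equations and Applications VII}. Chapman \& Hall/CRC, 2006.
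\bibitem{CFJ} F. Confortola, M. Fuhrman and J. Jacod. Backward stochastic differential equation driven by a marked point process: an elementary approach with an application to optimal control. \emph{Ann. Appl. Probab.}, 26, 2016.
\bibitem{Dol} S. Dolecki. Observability for the one-dimensional heat equation. \emph{Studia Math.}, 48, 1973.
\bibitem{GK} D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Ann. Appl. Probab.}, 19, 2009.
\bibitem{G} D. Goreac. Nonequivalence of controllability properties for piecewise linear Markov switch processes. arXiv:1610.01892, 2016.
\bibitem{GGR} D. Goreac, A. C. Grosu and E.-P. Rotenstein. Approximate and approximate null-controllability of a class of piecewise linear Markov switch systems. \emph{Systems Control Lett.}, 96, 2016. arXiv:1602.00920.
\bibitem{GM} D. Goreac and M. Martinez. Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes. \emph{Math. Control Signals Systems}, 27, 2015. arXiv:1507.00554.
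\bibitem{HM} M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Ann. of Math.}, 171, 2010.
\bibitem{LW} Q. L\"u and Y. Wang. A unified Kalman-type classification of controllability for linear stochastic systems. arXiv:2610.14975, 2026.
\bibitem{Min} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Soare} R. I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{ZW} X. Zheng and K. Weihrauch. The arithmetical hierarchy of real numbers. \emph{Math. Log. Q.}, 47, 2001.
\end{thebibliography}

\end{document}
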